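# The Worst-Case Cost of Finite Steps and Momentum in Matrix Factorization with Commuting Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

For commuting measurements, gradient flow on a factorization $X=UU^\top$ from vanishing initialization finds a minimum nuclear norm solution. We determine exactly how much of this guarantee survives a fixed step size and heavy-ball momentum, given bounds on the largest Hessian eigenvalue along the run and at a minimum nuclear norm solution. There is an explicit parameter $\theta$ such that the worst-case ratio of nuclear norms is $1/(1-\theta)$ when $\theta<1$, and is unbounded otherwise. The ratio can be exponential in the dimension even at step sizes for which the run converges and the minimum nuclear norm solution is linearly stable.

## 1 Introduction

In an underdetermined problem, the optimization algorithm decides which solution is returned. Gunasekar et al. (2017) conjectured that gradient flow on a full dimensional matrix factorization, started near the origin, returns a solution of minimum nuclear norm. They proved this for commuting measurements. Commutativity cannot be dropped, as Li et al. (2021) showed by a counterexample.

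The theorem has a second idealization, which is continuous time. Its proof confines the trajectory to a curved manifold, and Gunasekar et al. observe that finite steps and momentum both leave this manifold. How much of the regularization is lost as a result?

Much is known about the form of the resulting bias for diagonal linear networks. Nacson et al. (2022) study which solutions are linearly stable at a given step size. Even et al. (2023) show that gradient descent from small initialization approximately minimizes a *weighted* $\ell_1$ norm, and that large steps can hinder sparse recovery. Papazov et al. (2024) extend this description to momentum and identify $\eta/(1-\beta)^2$ as the governing parameter, where $\eta$ is the step size and $\beta$ the momentum. Their sufficient condition for excluding sign changes requires this parameter to vanish with the initialization. Phunyaphibarn et al. (2023) and Sanyal et al. (2026) study further effects of large steps. The weights in the known descriptions depend on the entire trajectory, and to our knowledge their worst-case effect on the norm has not been determined.

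We determine it for every $\eta>0$ and $\beta\in[0,1)$, for commuting measurements and in the limit of vanishing initialization. To illustrate, suppose that the largest Hessian eigenvalue is at most $G$ both along the run and at a minimum nuclear norm solution.

- Gradient descent with step $1/(2G)$ is within a factor $1.24$ of the minimum nuclear norm, in every dimension. With step $0.95/G$ it can be off by a factor exponential in the dimension.
- With $\beta=0.9$, the factor is below $2.001$ as long as $\eta G\le(1-\sqrt\beta)^2\approx0.0026$. For any larger step it is unbounded along suitable sequences of initialization scales. From twice that step on, it can be exponential at all sufficiently small scales. Linear stability, by comparison, lasts until $\eta G=3.8$.

We also give upper and lower bounds for normalized data that assume nothing about the run.

## 2 Factorized Descent with Momentum

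Let $\mathcal A(X)_i=\langle A_i,X\rangle$ for symmetric $A_1,\dots,A_m\in\mathbb R^{n\times n}$. Throughout, a *problem* consists of commuting $A_i$ and a vector $y\neq0$ for which $\mathcal A(X)=y$ has a p.s.d. solution. We write $X^*$ for a p.s.d. solution of minimum nuclear norm. Let
$$f(U)=\tfrac14\|\mathcal A(UU^\top)-y\|^2,\qquad U\in\mathbb R^{n\times n}.$$
Fix $\eta>0$ and $\beta\in[0,1)$. The *run* at scale $\alpha$ is the heavy-ball iteration (Polyak, 1964)
$$U_{k+1}=U_k-\eta\nabla f(U_k)+\beta(U_k-U_{k-1}),\qquad U_{-1}=U_0=\sqrt\alpha\,I .$$
Gradient descent is the case $\beta=0$. We say that the run *converges to a solution* if $X_\infty(\alpha)=\lim_kU_kU_k^\top$ exists and $\mathcal A(X_\infty(\alpha))=y$.

The *sharpness* at $U$ is $\lambda_{\max}(\nabla^2f(U))$. The sharpness of a run is its supremum over the segments $[U_k,U_{k+1}]$. A problem is *$S$-flat* if some $X^*$ has a factor at which the sharpness is at most $S$.

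After an orthogonal change of basis, all $A_i$ and all $U_k$ are diagonal. Let $A\in\mathbb R^{m\times n}$ have the diagonals of the $A_i$ as its rows, and let $u_k$ be the diagonal of $U_k$. Operations on vectors are entrywise. Put
$$x_k=u_k^2,\qquad r_k=y-Ax_k,\qquad g_k=A^\top r_k,\qquad v_k=u_k-u_{k-1}.$$
Then the iteration reads
$$v_{k+1}=\beta v_k+\eta\,g_ku_k . \tag{1}$$
The diagonal $x^*$ of $X^*$ minimizes $\|x\|_1$ subject to $x\ge0$ and $Ax=y$, and $\|X^*\|_*=\|x^*\|_1$.

At $U=\operatorname{diag}(u)$, the Hessian acts on diagonal directions as
$$2\operatorname{diag}(u)A^\top A\operatorname{diag}(u)-\operatorname{diag}(g). \tag{2}$$
On off-diagonal directions its eigenvalues are the numbers $-g_j$. The sharpness is therefore the top eigenvalue of (2), and sharpness at most $G$ implies $g\ge-G$ entrywise.

At any factor of $X^*$, diagonal or not, the residual vanishes and the sharpness is
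$$2\max_{\|\nu\|=1}\operatorname{tr}\big(\mathcal A^*(\nu)^2X^*\big)=2\|A\operatorname{diag}(x^*)A^\top\|. \tag{3}$$

## 3 Growth Rates and Main Results

Under gradient flow, a coordinate subject to a constant $g$ grows at rate $g$. Under (1) the rate is a nonlinear function of $g$. Set
$$b=\sqrt\beta,\qquad G_c=(1-b)^2/\eta .$$
For $g\ge-G_c$, let $q(g)\ge b$ be the larger root of $q^2-(1+\beta+\eta g)q+\beta=0$. When $q(g)>0$, define
$$\varphi(g)=\frac{1-\beta}{\eta}\log q(g).$$
This function is continuous and increasing, with $\varphi(0)=0$ and $\varphi'(0)=1$.

Call $G>0$ *subcritical* if $G\le G_c$ and $\eta G<1$. The second condition matters only when $\beta=0$. For subcritical $G$ and $S>0$, put
$$D=-\varphi(-G),\qquad \theta=\frac{S}{2G}\Big(\frac DG-1\Big). \tag{4}$$
We show in Section 4 that $D>G$, so a shrinking coordinate shrinks faster than under gradient flow. For all other $G>0$, put $\theta=\infty$.

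**Theorem 1.** *Suppose $\theta<1$. For every $S$-flat problem there are $C,\alpha_0>0$ such that every run with $\alpha\le\alpha_0$ and sharpness at most $G$ converges to a solution, and*
$$\|X_\infty(\alpha)\|_*\le\frac{\|X^*\|_*}{1-\theta}+\frac{C}{\log(1/\alpha)} .$$

Our main result is that neither the factor nor the range of this theorem can be improved.

**Theorem 2.** *Let $G$ be subcritical, $S>0$ and $m\ge2$. Let*
$$\kappa=\frac{S+2G\theta}{S+2G},\qquad R<\frac{2G}{S+2G}\,(1+\kappa+\dots+\kappa^{m-1}).$$
*There is an $S$-flat problem with $m$ diagonal measurements and $n=2m-1$ with the following properties. For all sufficiently small $\alpha$, the run has sharpness at most $G$ and converges to a solution. The limit $\widehat X=\lim_{\alpha\to0}X_\infty(\alpha)$ exists, and $\|\widehat X\|_*\ge R\|X^*\|_*$.*

As $m\to\infty$, the bound on $R$ tends to $1/(1-\theta)$ if $\theta<1$. It grows linearly if $\theta=1$ and exponentially if $\theta>1$. Beyond the critical value $G_c$, three dimensions suffice.

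**Theorem 3.** *Let $\beta>0$, $G>G_c$ and $S,R>0$. There is an $S$-flat problem with $m=2$ and $n=3$, and a sequence of scales $\alpha\to0$, such that each of the corresponding runs has sharpness at most $G$ and converges to a solution with $\|X_\infty(\alpha)\|_*\ge R\|X^*\|_*$.*

Define the *worst-case factor* $\Gamma(G,S)$ as the supremum of $\limsup\|X_\infty(\alpha)\|_*/\|X^*\|_*$. The supremum is over all $S$-flat problems and all sequences $\alpha\to0$ whose runs have sharpness at most $G$ and converge to a solution.

**Corollary 4.** *For all $\eta,G,S>0$ and $\beta\in[0,1)$,*
$$\Gamma(G,S)=\begin{cases}1/(1-\theta)&\text{if }\theta<1,\\ \infty&\text{otherwise.}\end{cases}$$

*Proof.* Theorems 1–3 cover every case except $\beta=0$ with $\eta G\ge1$. In that case, use that $\Gamma$ is nondecreasing in $G$ and that $\theta\to\infty$ as $G\uparrow1/\eta$. ∎

The numbers in the introduction come from taking $S=G$. For $\beta=0$ we have $D/G=-\log(1-\eta G)/(\eta G)$, so $\theta=1$ at $\eta G\approx0.9405$. For $\beta>0$,
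$$\frac{-\varphi(-G_c)}{G_c}=\frac{1+b}{1-b}\log\frac1b>2. \tag{5}$$
Hence, if $S=G\ge2G_c$, then Theorem 2 applied with $G_c$ in place of $G$ gives an exponential factor.

Momentum is often used to increase the effective step $\eta/(1-\beta)$. A finite worst-case factor forces this step to be at most $\frac{1-b}{1+b}\cdot\frac1G$, a bound that decreases as momentum is added.

The last theorem has hypotheses on the data alone. Call a problem *normalized* if $\|X^*\|_*\le1$ and $\|\mathcal A(X)\|\le\|X\|_*$ for all $X$.

**Theorem 5.** *Let $\lambda=\eta/(1-\sqrt\beta)^2$.*

*(a) If $\lambda\le1/20$, then on every normalized problem all runs with sufficiently small $\alpha$ converge to a solution, and $\limsup_{\alpha\to0}\|X_\infty(\alpha)\|_*\le\|X^*\|_*/(1-\lambda)$.*

*(b) If $\lambda\ge400$, there is a normalized problem with $m=\lfloor\sqrt\lambda/10\rfloor$ and $n=m+2$ on which all runs with sufficiently small $\alpha$ converge to a solution, $\widehat X=\lim_{\alpha\to0}X_\infty(\alpha)$ exists, and*
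$$\|\widehat X\|_*\ge\frac{(3/2)^{m-2}}{80m}\,\|X^*\|_* .$$
*This factor is $e^{\Omega(\sqrt\lambda)}$ as $\lambda\to\infty$.*

## 4 Upper Bounds

We write $L=\frac12\log(1/\alpha)$, so that $u_0=e^{-L}\mathbf 1$. Constants $C$ may depend on the problem and on $\eta,\beta,G,S$. They do not depend on $\alpha\le1$ or on the number of steps.

**Warm up: energy.** We use the standard heavy-ball energy (see, e.g., Ochs et al., 2014),
$$H_k=\tfrac14\|r_k\|^2+\tfrac{\beta}{2\eta}\|v_k\|^2 .$$
Suppose that $\eta G\le1-\beta$, which holds for every subcritical $G$, and that the sharpness on $[u_k,u_{k+1}]$ is at most $G$. Then
$$f(u_{k+1})\le f(u_k)+\langle\nabla f(u_k),v_{k+1}\rangle+\tfrac G2\|v_{k+1}\|^2 .$$
Substituting $\eta\nabla f(u_k)=\beta v_k-v_{k+1}$ and using $2\langle v_k,v_{k+1}\rangle\le\|v_k\|^2+\|v_{k+1}\|^2$ gives
$$H_{k+1}\le H_k-\tfrac{1-\beta}{2\eta}\|v_{k+1}\|^2 . \tag{6}$$

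**A single coordinate.** Consider one coordinate of (1), and let $q_k=u_k/u_{k-1}$. Then $q_0=1$ and
$$q_{k+1}=1+\beta+\eta g_k-\beta/q_k . \tag{7}$$
The right side is nondecreasing in $g_k$ and in $q_k>0$, so positive solutions of (7) can be compared. For constant $g$ with $q(g)>0$, the iterates converge monotonically to $q(g)$ from every positive starting value that is at least $b$. This holds because $q+\beta/q$ is increasing for $q>b$.

Define
$$\psi(q)=q+\beta/q-1-\beta-(1-\beta)\log q .$$
Then $\psi(1)=0$ and $\psi'(q)=(q-1)(q+\beta)/q^2$, so
$$\frac{\psi(q)}{(q-1)^2}=\int_0^1t\,\frac{p_t+\beta}{p_t^2}\,dt,\qquad p_t=1+t(q-1). \tag{8}$$
This quotient is positive and decreasing in $q>0$. Also $g-\varphi(g)=\psi(q(g))/\eta$, which shows that $\varphi(g)<g$ for $g\ne0$. For subcritical $G$ and $q_*=q(-G)$ we obtain
$$\eta G=(1-q_*)(1-\beta/q_*),\qquad\theta=\frac{\psi(q_*)S}{2\eta G^2}. \tag{9}$$

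The identity in the next lemma is a version of the effective initialization formulas of Even et al. (2023) and Papazov et al. (2024). The inequality supplies the exact constant that we need.

**Lemma 6.** *Let $G$ be subcritical and $g_0,\dots,g_{K-1}\ge-G$. Then $q_k\ge q_*>0$ for $k\le K$. With $\Psi_K=\sum_{k=1}^K\psi(q_k)$,*
$$\eta\sum_{k<K}g_k=(1-\beta)\log\frac{u_K}{u_0}+\Psi_K+\beta\Big(1-\frac1{q_K}\Big),\qquad0\le\Psi_K\le\frac{\psi(q_*)}{G^2}\sum_{k<K}g_k^2 .$$
*Moreover, $|\beta(1-1/q_K)|\le1$.*

*Proof.* The bound $q_k\ge q_*$ follows from (7) by induction. It gives the last claim because $q_*\ge b$. Summing (7) gives the identity.

Put $d_k=q_k-1$. Then $d_0=0$ and $d_{k+1}=(\beta/q_k)d_k+\eta g_k$. By the triangle inequality in $\ell_2$ and (9),
$$\sum_{k\le K}d_k^2\le\frac{\eta^2}{(1-\beta/q_*)^2}\sum_{k<K}g_k^2=\frac{(1-q_*)^2}{G^2}\sum_{k<K}g_k^2 .$$
Finally, (8) gives $\psi(q_k)\le\psi(q_*)\,d_k^2/(1-q_*)^2$. ∎

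**Closing the loop.** The term $\Psi_K$ acts as an additional weight on each coordinate. Its cost to $x^*$ is at most $\theta$ times the accumulated loss. The accumulated loss is in turn bounded by the weighted norm of $x^*$. Solving these two inequalities produces the factor $1/(1-\theta)$.

*Proof of Theorem 1.* At first, assume only that the sharpness is at most $G$ on the first $K$ segments. Put
$$s_K=\eta\sum_{k<K}r_k,\qquad E_K=\eta\sum_{k<K}\|r_k\|^2,\qquad M=\|x_K\|_1 .$$
Applying Lemma 6 to each coordinate gives the vector identity
$$A^\top s_K=(1-\beta)(L\mathbf 1+\log u_K)+\Psi_K+\beta(\mathbf 1-1/q_K). \tag{10}$$
By Lemma 6, (3) and (9), we have $\langle x^*,\Psi_K\rangle\le\theta E_K$.

Next, $\langle s_K,y\rangle-E_K=\eta\sum_{k<K}\langle g_k,x_k\rangle=\sum_{k<K}\langle u_k,v_{k+1}-\beta v_k\rangle$. Twice this sum equals
$$\|u_K\|^2-\beta\|u_{K-1}\|^2-(1-\beta)\|u_0\|^2-\sum_{k<K}\big(\|v_{k+1}\|^2+\beta\|v_k\|^2\big).$$
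The first two terms together are at least $-\frac\beta{1-\beta}\|v_K\|^2$, and (6) gives $\sum_{k\le K}\|v_k\|^2\le C$. Therefore
$$E_K\le\langle s_K,y\rangle+C . \tag{11}$$

Pair (10) with $x^*$ and use $\log u_{K,j}\le M$. This gives
$$\langle s_K,y\rangle\le(1-\beta)L\|x^*\|_1+\theta E_K+C(1+M).$$
With (11), we obtain
$$\langle s_K,y\rangle\le\frac{(1-\beta)L\|x^*\|_1}{1-\theta}+C(1+M). \tag{12}$$
Now pair (10) with $x_K$. Since $\Psi_K\ge0$ and $x\log x\ge-1$,
$$(1-\beta)LM\le\langle s_K,y\rangle-\langle s_K,r_K\rangle+C(1+M). \tag{13}$$

For $k\le K$, (6) gives $\|r_K\|^2\le4H_k=\|r_k\|^2+\frac{2\beta}\eta\|v_k\|^2$. Consequently
$$|\langle s_K,r_K\rangle|\le\frac\eta2\sum_{k<K}\big(\|r_k\|^2+\|r_K\|^2\big)\le E_K+C.$$
Combining this with (11)–(13) shows that, once $L$ exceeds a constant,
$$\|x_K\|_1\le\frac{2\|x^*\|_1}{1-\theta}+\frac CL,\qquad E_K\le CL . \tag{14}$$

Now suppose that the whole run has sharpness at most $G$. Then $\sum_kH_k<\infty$. Since $H_k$ is nonincreasing, $KH_K\to0$. Hence $r_K\to0$ and
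$$|\langle s_K,r_K\rangle|\le\sqrt{\eta KE_K}\,\|r_K\|\to0 .$$
By (12) and (13), $\limsup_K\|x_K\|_1\le\|x^*\|_1/(1-\theta)+C/L$.

It remains to show that $x_K$ converges. By Lemma 6 and (14), $\Psi_K$ has a finite limit $\Psi_\infty$, and so $q_K\to\mathbf 1$. The function
$$\Phi(x)=\tfrac{1-\beta}2\sum_j(x_j\log x_j-x_j)+\big\langle(1-\beta)L\mathbf 1+\Psi_\infty,\,x\big\rangle$$
is continuous and strictly convex on $x\ge0$. By (10), $\nabla\Phi(x_K)=A^\top s_K+o(1)$. Since $x_K$ is bounded, every solution $x\ge0$ satisfies
$$\Phi(x)\ge\Phi(x_K)+\langle s_K,r_K\rangle+o(1)=\Phi(x_K)+o(1).$$
Every limit point of $x_K$ is therefore the unique minimizer of $\Phi$ among solutions. ∎

*Proof of Theorem 5(a).* The columns of $A$ have norm at most $1$, and $\|y\|\le1$. By (3) the problem is $2$-flat. By (2), the sharpness at $u$ is at most $3\|u\|^2+1$.

Take $S=2$ and $G=10$, so that $G\le G_c/2$. By (9), $1-q_*\le\eta G/(1-b)\le(1-b)/2$. By (8) and (9),
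$$\frac{\psi(q_*)}{(\eta G)^2}\le\frac{q_*+\beta}{2(q_*-\beta)^2}\le\frac{1+b+2b^2}{(1-b)^2(1+2b)^2}\le\frac1{(1-b)^2}.$$
The middle step evaluates a decreasing function of $q_*$ at $(1+b)/2$. It follows that $\theta\le\lambda$.

We show by induction that, for small $\alpha$, the run has sharpness at most $10$. Suppose this holds on the first $K$ segments. Then (14) gives $\|x_K\|_1\le2.2$. By (6), $\|g_k\|_\infty\le\|r_k\|\le\|r_0\|\le2$ for $k\le K$. Comparison in (7) gives, in every coordinate,
$$0<q_{K+1}\le q(2)\le1+\frac{2\eta}{1-\beta}\le1.1 .$$
So $\|u\|^2<3$ on the next segment, where the sharpness is therefore at most $10$. Theorem 1 now applies. ∎

## 5 Worst-Case Examples

For gradient flow, small initialization produces a sequence of plateaus on the time scale $\log(1/\alpha)$ (Berthier, 2023; Pesme and Flammarion, 2023). We use the same time scale, and build problems whose plateaus can be prescribed.

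**Prescribing the residual.** Let all $y_i$ be positive, and let $A$ contain the $m$ columns $c_ie_i$ with $c_i>0$. We call these columns and their coordinates *clocks*. All other columns and coordinates are called *spare*. Define
$$N=\frac{(1-\beta)L}{\eta},\qquad T_i=\frac1{\varphi(c_iy_i)},\qquad\bar r_i(\tau)=y_i\,\mathbf 1\{\tau<T_i\}.$$
We assume $T_1<\dots<T_m$ and put $K_1=\lceil(T_m+1)N\rceil$. As long as the spare coordinates are small, clock $i$ fits measurement $i$ near step $T_iN$.

**Lemma 7.** *Suppose that $\eta G\le1-\beta$, that $2c_iy_i<\min(G,G_c)$ for all $i$, and that $\langle a,\bar r(\tau)\rangle>-G$ for every spare column $a$ and every $\tau\geq 0$. For every sufficiently small $\varepsilon>0$ there are $\delta,\alpha_0>0$ with the following property. If $\alpha<\alpha_0$ and all spare coordinates have absolute value at most $\delta$ for $k\le K$, then:*

*(i) for $k\le K$ we have $-\varepsilon\le r_{k,i}\le y_i+\varepsilon$, and $|r_{k,i}-\bar r_i(k/N)|\le\varepsilon$ whenever $|k/N-T_i|\ge\varepsilon$;*

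*(ii) the sharpness is at most $G$ on $[u_k,u_{k+1}]$ for all $k\le K$;*

*(iii) $\sum_{K_1\le k\le K}(\|r_k\|+\|v_k\|)\le C$.*

*In particular, if $K=\infty$, the run converges to a solution.*

*Proof.* With $w_k=u_k-bu_{k-1}$, each coordinate of (1) can be written as
$$w_{k+1}=bw_k+\eta(G_c+g_k)u_k,\qquad u_{k+1}=bu_k+w_{k+1}. \tag{15}$$

(i) Fix a clock and drop its index. For $k\le K$ it has $g_k=c(z_k-cu_k^2)$, where $|z_k-y|\le\xi$ and $\xi=C\delta^2$. Put $\bar u=\sqrt{(y+\xi)/c}$.

Since $2cy<G_c$, the function $u\mapsto(G_c+c(z-cu^2))u$ is increasing on $[0,\bar u]$ whenever $|z-y|\le\xi$ and $\xi$ is small. The update (15) is therefore nondecreasing in $(u,w,z)$ on the box $[0,\bar u]\times[0,(1-b)\bar u]$. Checking the two extreme corners shows that it maps this box into itself. Thus $u_k^-\le u_k\le u_k^+\le\bar u$ for $k\le K+1$, where $u^\pm$ are the solutions with constant $z=y\pm\xi$. Both are nondecreasing in $k$, because for small $\alpha$ their first step increases $u$ and $w$. It follows that $-2\xi\le r_k\le y+\xi$.

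Comparison in (7) gives
$$\log u^+_k\le L\big(-1+(k/N)\,\varphi(c(y+\xi))\big).$$
If $\xi$ is small, then $u_k^+\to0$ as $\alpha\to0$, uniformly for $k/N\le T_i-\varepsilon$.

The lower solution has $g_k\ge c(y-2\xi)$ while $c(u_k^-)^2\le\xi$. By comparison in (7), it leaves this range within $(1+o(1))N/\varphi(c(y-2\xi))$ steps. After that, and while $c(u^-_k)^2\le y-2\xi$, we have $q_k\ge1$ and $g_k\ge c\xi$, so $q_{k+1}\ge1+\eta c\xi$. After a further number of steps that is bounded independently of $\alpha$, we have $c(u_k^-)^2\ge y-2\xi$ permanently. Then $|r_k|\le3\xi$. Choosing first $\delta$ and then $\alpha_0$ small proves (i).

(ii) On such a segment the spare coordinates are $O(\delta)$. Each clock lies between its two endpoint values, and both endpoints obey the bounds just proved. For small $\varepsilon$ and large $N$, at most one clock is in transition. So the residual is within $O(\varepsilon+\delta)$ of a convex combination of two consecutive values of $\bar r$.

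The matrix (2) is within $O(\delta)$ of a diagonal matrix. The clock entries of that matrix are $2c_i^2u_i^2-c_ir_i\le2c_iy_i+O(\varepsilon+\delta)$, and its spare entries are $-\langle a,r\rangle$. The strict inequalities in the hypothesis now give (ii) when $\varepsilon$ and $\delta$ are small.

(iii) For $K_1\le k\le K$, every clock satisfies $c_iu_{k,i}^2\ge y_i/2$. The clock components of the gradient then give $\|r_k\|\le C\|\nabla f(u_k)\|$. By (1) and (6),
$$H_{k+1}\le H_k\le C\big(\|v_k\|^2+\|v_{k+1}\|^2\big)\le C'(H_{k-1}-H_{k+1}).$$
So $H_k$ decays geometrically on this range, at a rate independent of $\alpha$ and from a bounded starting value. ∎

**Lemma 8.** *In addition to the hypotheses on the problem in Lemma 7, suppose that $G$ is subcritical and that every spare column $a$ satisfies*
$$\max_{\tau\ge0}\int_0^\tau\varphi\big(\langle a,\bar r(t)\rangle\big)\,dt<1. \tag{16}$$
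*Then for all small $\alpha$ the run has sharpness at most $G$ and converges to a solution. As $\alpha\to0$, this solution tends to the vector $\hat x$ with clock entries $y_i/c_i$ and spare entries $0$.*

*Proof.* Choose $\zeta>0$ such that all maxima in (16) are at most $1-2\zeta$. Suppose the spare coordinates are at most $\delta$ in absolute value up to step $K$, and fix one of them. By Lemma 7 and Lemma 6, it is positive and satisfies $q_*\le q_k\le C$ for $k\le K+1$.

Remove the $\varepsilon$-neighborhoods of the $T_i$ from the time axis. On each remaining interval, $g_k\le\bar g+O(\varepsilon)$, where $\bar g$ is the constant value of $\langle a,\bar r\rangle$ there. By comparison in (7), $q_k\le q(\bar g+O(\varepsilon))+\varepsilon$ at all but a bounded number of steps of the interval. The removed neighborhoods contain $O(\varepsilon N)$ steps. We sum $\log q_k$, and take first $\varepsilon$ and then $\alpha$ small. By continuity of $\varphi$,
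$$\log(u_k/u_0)\le(1-\zeta)L\qquad\text{for }k\le\min(K+1,K_1).$$

For $K_1<k\le K+1$, subtract the identities of Lemma 6 at $k$ and at $K_1$. Together with Lemma 7(iii), this gives $\log(u_k/u_{K_1})\le C$.

Hence $u_{K+1}\le Ce^{-\zeta L}\le\delta$ for small $\alpha$. By induction this bound holds at every step, and Lemma 7 applies with $K=\infty$. The spare entries of the limit vanish as $\alpha\to0$, and the equation $Ax=y$ then determines the clock entries. ∎

**A relay that attains the bound.** In the next construction, the $j$th coordinate in the support of $x^*$ decays at a rate close to $D$ until measurement $j-1$ is fitted. It then recovers slowly, and an expensive clock fits measurement $j$ before the recovery is of any use. During this wait the next coordinate of the support keeps decaying, so the delay is passed on.

*Proof of Theorem 2.* Fix $0<\sigma<S/(2G)$ and a small $h>0$. Define
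$$y_j=h^j,\qquad\mu_1=1,\qquad\mu_j=\frac{\sigma y_{j-1}^2}{G}\quad(2\le j\le m),\qquad\mu_{m+1}=0,$$
and let $\gamma_j=(y_j^2+G\mu_{j+1})/\mu_j$. Explicitly,
$$\gamma_1=(1+\sigma)h^2,\qquad\gamma_j=\frac{G(1+\sigma)}{\sigma}h^2\quad(1<j<m),\qquad\gamma_m=\frac G\sigma h^2 .$$
The first clock has $c_1=\gamma_1/y_1$, so $T_1=1/\varphi(\gamma_1)$. The spare columns are
$$a_j=\frac{\gamma_j}{y_j}\,e_j-\frac{G}{y_{j-1}}\,e_{j-1},\qquad2\le j\le m .$$
For $j\ge2$, define $T_j$ and then $c_j$ by
$$T_{j-1}\,\varphi(\gamma_j-G)+(T_j-T_{j-1})\,\varphi(\gamma_j)=0,\qquad\varphi(c_jy_j)=1/T_j . \tag{17}$$
For small $h$ the $T_j$ are increasing. As $h\to0$,
$$T_1\sim1/\gamma_1,\qquad T_j/T_{j-1}\sim D/\gamma_j,\qquad c_jy_j\sim1/T_j\to0. \tag{18}$$

*The minimum norm solution.* Let $x^*$ put weight $\mu_1$ on the first clock, weight $\mu_j$ on $a_j$, and weight zero elsewhere. Then
$$(Ax^*)_j=(\mu_j\gamma_j-G\mu_{j+1})/y_j=y_j,\qquad\|x^*\|_1=1+O(h^2).$$

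To certify optimality, let $t_1=1/\gamma_1$, $t_j=(1+Gt_{j-1})/\gamma_j$ and $\nu_j=y_jt_j$. Every column in the support of $x^*$ has inner product $1$ with $\nu$. For each remaining clock, (18) gives
$$c_j\nu_j\sim t_j/T_j\to(G/D)^{j-1}<1 .$$
So for small $h$ the vector $\nu$ is dual feasible and complementary to $x^*$. Hence $x^*$ is optimal.

Furthermore, $c_1=O(h)$ and $\sqrt{\mu_j}\,a_j=-\sqrt{\sigma G}\,e_{j-1}+O(h)$. By (3), the sharpness at $x^*$ tends to $2\sigma G<S$. The problem is therefore $S$-flat for small $h$.

*The solution that is found.* The quantity $\langle a_j,\bar r(\tau)\rangle$ equals $\gamma_j-G$ before $T_{j-1}$, equals $\gamma_j$ between $T_{j-1}$ and $T_j$, and vanishes afterwards. By (17), the integral in (16) is never positive. Lemma 8 therefore applies for small $h$, and $\hat x_j=y_j/c_j\sim y_j^2T_j$. Thus
$$\hat x_1=\frac1{1+\sigma},\qquad\lim_{h\to0}\frac{\hat x_j}{\hat x_{j-1}}=\frac{h^2D}{\gamma_j}\ge\frac{\sigma D}{(1+\sigma)G}.$$
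As $\sigma\uparrow S/(2G)$, the first expression tends to $2G/(S+2G)$, and by (4) the last tends to $\kappa$. Choosing $\sigma$ close to $S/(2G)$ and then $h$ small gives $\|\hat x\|_1\ge R\|x^*\|_1$. ∎

**Past critical damping.** When $\beta>0$ and $g<-G_c$, a small coordinate oscillates. The number of oscillations depends on $\alpha$. We use this to find scales at which the coordinate never grows.

*Proof of Theorem 3.* Since $\beta>0$, we have $G_c<(1-\beta)/\eta$. After decreasing $G$, we may assume $G_c<G\le(1-\beta)/\eta$.

Take $y,c_1,a_2$ and $x^*$ from the preceding proof with $m=2$. Fix $h$ so small that $\gamma_2-G<-G_c$, that $2\gamma_1<G_c$, and that the sharpness at $x^*$ is at most $S$. Instead of using (17), choose $c_2>0$ so small that
$$c_2y_2<\gamma_1,\qquad c_2\nu_2<1,\qquad\frac{y_2}{2c_2}\ge R\|x^*\|_1 .$$
Then $x^*$ is optimal and Lemma 7 applies. Fix a small $\varepsilon$ and a corresponding $\delta$, decreased if necessary so that $(\gamma_2/y_2)\delta^2\le y_2/2$.

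In the rest of the proof, $u_k$ denotes the one spare coordinate. It suffices to find arbitrarily small $\alpha$ for which $|u_k|\le\delta$ for all $k$. By Lemma 7, such a run has sharpness at most $G$ and converges to a solution. The second measurement then forces weight at least $y_2/(2c_2)$ on the second clock.

Suppose instead that $K(\alpha)=\min\{k:|u_k|>\delta\}$ is finite for all $\alpha$ in some interval $(0,\alpha_0)$, which we are free to shrink. Let $K^-(\alpha)=\min\{k:|u_k|\ge\delta\}$. Let $Z(\alpha)$ be the number of sign changes in $u_0,\dots,u_{K(\alpha)}$, ignoring zeros. The conclusions of Lemma 7 hold for $k<K(\alpha)$, and
$$u_{k+1}=p_ku_k-\beta u_{k-1},\qquad p_k=1+\beta+\eta g_k .$$
Because $\beta>0$ and $u_0\neq0$, two consecutive terms cannot both vanish. Every zero term therefore lies between terms of opposite signs.

*The coordinate cannot grow early.* For $k/N\le T_1-\varepsilon$, the coefficient $p_k$ is within $O(\varepsilon)$ of
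$$\bar p=1+\beta+\eta(\gamma_2-G)\in(0,2b).$$
The companion matrix of $\bar p$ has spectral radius $b<1$. In a suitable norm, it and all nearby matrices are contractions. Each of the next $2\varepsilon N+O(1)$ steps expands this norm by at most a constant that does not depend on $\varepsilon$. Since $u_0=e^{-L}$, for small $\varepsilon$ and $\alpha$ we get $K^-(\alpha)>(T_1+\varepsilon)N$.

*$Z(\alpha)\to\infty$ as $\alpha\to0$.* For $k/N\le T_1-\varepsilon$ we have $p_k\le2b-\omega$ with a fixed $\omega>0$. Along a stretch of constant sign, (7) gives both $q_{k+1}\le2$ and $q_{k+1}\le q_k-\omega$, because $q+\beta/q\ge2b$. Such stretches have bounded length, so $Z(\alpha)=\Omega(N)$.

*$Z$ is locally constant.* At $k=K^-(\alpha)$ we have $|u_k|>|u_{k-1}|$, so $u_k$ and $w_k$ have the same sign. For $K^-(\alpha)\le k<K(\alpha)$, Lemma 7(i) gives $g_k\ge-O(\varepsilon)\ge-G_c$. By (15), $u_k$ has a constant nonzero sign from step $K^-(\alpha)$ to step $K(\alpha)$.

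Each $u_k$ is continuous in $\alpha$. For $\alpha'$ near $\alpha$ we therefore have $K^-(\alpha)\le K(\alpha')\le K(\alpha)$, and all nonzero terms up to step $K(\alpha)$ keep their signs. A zero term lies between opposite signs, so perturbing it does not change the count. Hence $Z(\alpha')=Z(\alpha)$.

A locally constant function on $(0,\alpha_0)$ is constant. This contradicts $Z(\alpha)\to\infty$. ∎

**Bounded data.** The relay uses columns of very different sizes. With normalized data we instead let two coordinates take turns, so that one recovers while the other decays.

*Proof of Theorem 5(b).* Note that $G_c=1/\lambda$. Choose $0<\gamma<G<G_c$ with $-\varphi(-\gamma)\ge1.9\gamma$. For $\beta>0$ this is possible by (5). For $\beta=0$ it is possible because $\varphi(g)\to-\infty$ as $g\downarrow-G_c$.

We also need that $\varphi(g)\ge g/2$ for $0\le g\le G_c$. Indeed, $q(g)-1\le\eta g/(1-\beta)$, so (8) gives
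$$g-\varphi(g)\le\frac{(1+\beta)\eta g^2}{2(1-\beta)^2}\le\frac g2 .$$

Let $y_i=\sqrt{\gamma/(20m)}$ and $\rho_i=\sum_{l\ge i}y_l^2\le\gamma/20$. Choose the clocks so that
$$T_1=\frac8\gamma,\qquad T_i-T_{i-1}=\frac{(3/2)^{i-2}}{2\gamma}\quad(2\le i\le m).$$
Then $c_iy_i\le2/T_i\le\gamma/4$.

Define numbers $\bar g_i^\pm$ as follows. Let $\bar g_1^\pm=\rho_1$ and $\bar g_{m+1}^\pm=0$. For $2\le i\le m$, let $(\bar g_i^+,\bar g_i^-)=(\gamma+2\rho_i,-\gamma)$ if $i$ is even, and exchange the two entries if $i$ is odd. There are two spare columns, with entries
$$a^\pm_i=(\bar g_i^\pm-\bar g_{i+1}^\pm)/y_i .$$
With $T_0=0$, this makes $\langle a^\pm,\bar r(\tau)\rangle=\bar g_i^\pm$ for $T_{i-1}\le\tau<T_i$.

Since $\frac12(a^++a^-)=y$, we have $\|X^*\|_*\le1$. Since $m^2\gamma<1/100$, we also have
$$\|a^\pm\|^2\le20\,(2.1)^2m^2\gamma<1,\qquad c_i^2\le20m\gamma/16<1 .$$
So the problem is normalized.

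We now check (16), using $\varphi(g)\le g$. The first interval contributes at most $0.4$, and the second contributes at most $0.55$. Every later interval of growth follows an interval of decay. If the decay lasts for time $\Delta$, it contributes at most $-1.9\gamma\Delta$. The growth that follows contributes at most $1.1\gamma\cdot1.5\Delta=1.65\gamma\Delta$. The integral therefore never exceeds $0.95$.

Lemma 8 applies, and
$$\|\hat x\|_1\ge\frac{y_m}{c_m}\ge\frac{y_m^2T_m}2\ge\frac{(3/2)^{m-2}}{80m}.\qquad∎$$

## 6 Discussion

For commuting measurements, the nuclear norm guarantee of gradient flow extends to finite steps and momentum with the factor $1/(1-\theta)$. Under the same sharpness bounds it extends no further. Linear stability does not explain this threshold. For gradient descent with $\eta G=\eta S=0.95$, the loss in our examples decreases monotonically and the minimum nuclear norm solution is linearly stable, yet the solution found is exponentially larger. The cause is that decaying coordinates decay faster than under gradient flow, and that this excess compounds from one plateau to the next.

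These are worst-case statements, and the problem is fixed before $\alpha$ tends to zero. They do not conflict with the benefits of momentum that Papazov et al. (2024) observe on random sparse regression problems.

Several questions remain open. Theorem 3 concerns special initialization scales, and we have not determined the exact factor at typical scales when $G>G_c$. For normalized data and large $\lambda$, we have no upper bound to match Theorem 5(b). Our analysis also does not cover Nesterov's method, conjugate gradients or time-varying schedules. It would be interesting to know whether one of these can accelerate while keeping a dimension-free factor.
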